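# A short proof of stability for stochastic programs with random technology matrix and complete integer recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Schultz's stability theorem for two-stage stochastic programs with mixed-integer recourse. The recourse problem has rational matrices and is complete and dual feasible. The probability measures obey a common bound on a moment of order $p>1$, and under the unperturbed measure the right-hand side has a conditional density given the technology matrix. Then, at a bounded complete local minimizing set, the local optimal value is continuous, the local solution set is upper semicontinuous, and local minimizers persist under weak convergence of the measure.

Earlier proofs rely on proximity and structure theorems for mixed-integer value functions. The present proof quotes no result from linear, integer or parametric programming.

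*Keywords:* Stochastic integer programming; Value function; Subadditivity; Stability; Weak convergence

## 1. Introduction

Let $\mu$ be a Borel probability measure on $\mathbb R^{(m+1)s}$. We write the points of this space as $\xi=(z,A)$, with $z\in\mathbb R^s$ and an $s\times m$ matrix $A$. We study the two-stage program

$$\mathrm P(\mu)\qquad \min\{f(x)+Q(x,\mu):\ x\in C\},$$

in which

$$Q(x,\mu)=\int\Phi(z-Ax)\,\mu(\mathrm d(z,A))$$

and

$$\Phi(b)=\inf\{q^{\mathrm T}y+q'^{\mathrm T}y':\ Wy+W'y'=b,\ y\in\mathbb Z_+^{\bar s},\ y'\in\mathbb R_+^{s'}\}.\tag{1.1}$$

Throughout, $f:\mathbb R^m\to\mathbb R$ is continuous, $C\subset\mathbb R^m$ is nonempty and closed, and $W,W'$ are rational matrices. The costs $q,q'$ may be any real vectors. We assume dual feasibility and complete recourse:

**(A1)** Some $u\in\mathbb R^s$ satisfies $W^{\mathrm T}u\le q$ and $W'^{\mathrm T}u\le q'$.

**(A2)** The program in (1.1) is feasible for every $b\in\mathbb R^s$.

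The main theorem of Schultz [13, Proposition 4.1] states that local optimal values and solutions of $\mathrm P(\mu)$ are stable under weak convergence of $\mu$. Besides (A1) and (A2), it requires a uniform moment bound, a conditional density for $z$ given $A$, and a bounded complete local minimizing set. Its full statement is Corollary 4.2 below.

The difficulty lies in the integrand. One has to know that $\Phi$ is lower semicontinuous, is continuous almost everywhere, and grows at most linearly. In [13] these facts are drawn from a proximity theorem and a representation theorem of Blair and Jeroslow [3] (see also [2]), together with an analysis of how the admissible integer vectors change with $b$. Rubin's mapping theorem and Berge's theory then complete the proof. Claus, Krätschmer and Schultz [4] later gave a unified treatment that includes risk functionals and more general families of measures. For mixed-integer linear recourse, they too import the properties of $\Phi$ from the literature [4, Section 3.2].

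We prove each of the three facts in one paragraph.

- Rounding down and passing to a monotone subsequence gives lower semicontinuity.
- Outside a null set, every feasible point is nondegenerate, which gives continuity there.
- By subadditivity, a single point of continuity forces linear growth.

The last step makes the proximity theorem unnecessary, and the first two replace the representation theorem.

The facts themselves are known, and the devices are classical. Attainment and lower semicontinuity for rational data go back to Meyer [8,9]; see also [3]. The splitting into integer and fractional parts is familiar from the proof of Meyer's theorem in [12, Theorem 16.1], and the monotone subsequence is Dickson's lemma [5]. Perturbing a nondegenerate solution is standard sensitivity analysis. For subadditivity of value functions see [10], and for the growth of subadditive functions see [7, Chapter VII]. The passage from $\Phi$ to stability follows the usual pattern of epi-convergence arguments [1,11]. Our contribution is to combine these devices into a short, complete proof.

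Section 2 treats $\Phi$ and lists the tools from probability theory. Section 3 deals with joint continuity of $Q$, and Section 4 with stability. Section 5 concludes.

## 2. Prerequisites

Put $v=(y,y')$, $c=(q,q')$, $D=(W\ \,W')$ and $Y=\mathbb Z_+^{\bar s}\times\mathbb R_+^{s'}$, so that
$$\Phi(b)=\inf\{c^{\mathrm T}v:\ Dv=b,\ v\in Y\}.$$
By (A1),

$$c^{\mathrm T}v\ge u^{\mathrm T}Dv\quad\text{for all }v\ge0.\tag{2.1}$$

Together with (A2), this shows that $\Phi$ is real-valued. Since $Y$ is closed under addition, feasible points for two right-hand sides add up to a feasible point for their sum. Thus, for all $b,b'\in\mathbb R^s$,

$$\Phi(b)\ge u^{\mathrm T}b\qquad\text{and}\qquad\Phi(b+b')\le\Phi(b)+\Phi(b').\tag{2.2}$$

**Proposition 2.1.** *Under* (A1) *and* (A2), *the function $\Phi$ is lower semicontinuous, and the infimum in* (1.1) *is attained.*

**Proof.** Let $b_n\to b$. Passing to a subsequence that realizes the lower limit, we may assume that $\Phi(b_n)$ tends to some $\lambda\in[-\infty,\infty]$. Choose $v_n\in Y$ with $Dv_n=b_n$ and $c^{\mathrm T}v_n\to\lambda$. Write $v_n=k_n+r_n$, where $k_n=\lfloor v_n\rfloor$ componentwise. Both $k_n$ and $r_n$ lie in $Y$.

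Every sequence of nonnegative integers has a nondecreasing subsequence. Applying this to one coordinate after another, we may assume that $k_1\le k_2\le\cdots$. As $r_n$ is bounded, we may also assume that $r_n\to r\in Y$. Then
$$Dk_n=b_n-Dr_n\longrightarrow b-Dr.$$
The entries of the vectors $Dk_n$ have a common denominator, because $D$ is rational. So this convergent sequence is eventually constant, and after discarding finitely many terms we have $Dk_n=b-Dr$ for all $n$.

Hence $k_1+r$ is feasible for $b$. Moreover, $k_n-k_1\ge0$ and $D(k_n-k_1)=0$, so (2.1) gives $c^{\mathrm T}k_1\le c^{\mathrm T}k_n$. Therefore
$$\Phi(b)\le c^{\mathrm T}(k_1+r)=\lim_n c^{\mathrm T}(k_1+r_n)\le\lim_n c^{\mathrm T}v_n=\lambda .$$
For the constant sequence $b_n=b$, the same chain shows that $k_1+r$ is optimal. □

Let $H$ be the union of all sets $Wy+L$, where $y\in\mathbb Z_+^{\bar s}$ and $L\ne\mathbb R^s$ is the linear span of a (possibly empty) set of columns of $W'$. As a countable union of proper affine subspaces, $H$ is a Borel set of Lebesgue measure zero.

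**Proposition 2.2.** *Under* (A1) *and* (A2), *the function $\Phi$ is continuous at every $b\notin H$.*

**Proof.** Let $(y,y')$ be optimal for $b$. The vector $b-Wy$ lies in the span of those columns of $W'$ for which $y'_j>0$. Since $b\notin H$, this span is $\mathbb R^s$. So $s$ of these columns form a nonsingular matrix $B$. Let $q'_B$ be the corresponding part of $q'$.

If $h\in\mathbb R^s$ is small, adding $B^{-1}h$ to the corresponding components of $y'$ keeps them positive and produces a feasible point for $b+h$. Thus
$$\Phi(b+h)\le\Phi(b)+(q'_B)^{\mathrm T}B^{-1}h ,$$
and $\Phi$ is upper semicontinuous at $b$. Proposition 2.1 supplies the lower semicontinuity. □

**Proposition 2.3.** *Under* (A1) *and* (A2), *there are $\alpha,\beta>0$ such that $|\Phi(b)|\le\alpha\|b\|+\beta$ for all $b\in\mathbb R^s$.*

**Proof.** Fix any $b_0\notin H$. By Proposition 2.2, $\Phi$ is bounded near $b_0$. By subadditivity, there are thus $\beta,\delta>0$ with
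$$\Phi(h)\le\Phi(b_0+h)+\Phi(-b_0)\le\beta\quad\text{whenever }\|h\|\le\delta .$$
Given $b$, put $\ell=\lfloor\|b\|/\delta\rfloor+1$. Then $\|b/\ell\|\le\delta$, and (2.2) yields
$$-\|u\|\,\|b\|\le\Phi(b)\le\ell\,\Phi(b/\ell)\le\beta\,(\|b\|/\delta+1).$$
Take $\alpha=\max\{\|u\|,\beta/\delta\}$. □

Apart from Fatou's lemma and conditional distributions, we use three textbook facts from probability theory [6, Chapters 10 and 11].

- Weak convergence of Borel probability measures on $\mathbb R^d$ is metrizable. It therefore suffices to argue with sequences.
- (Skorokhod) If $\mu_n\to\mu$ weakly on $\mathbb R^d$, then some probability space carries random vectors $\xi_n,\xi$ with laws $\mu_n,\mu$ such that $\xi_n\to\xi$ almost surely.
- (Vitali) If a uniformly integrable sequence of random variables converges almost surely, then the limit is integrable and the expectations converge to its expectation.

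We write $\mu_2$ for the marginal law of $A$ under $\mu$, and $\mu_1^2(A,\cdot)$ for the regular conditional law of $z$ given $A$.

## 3. Continuity of the expected recourse function

Fix any norm on $\mathbb R^{(m+1)s}$. We call a set $\Delta$ of Borel probability measures on this space *uniformly integrable* if
$$\lim_{a\to\infty}\ \sup_{\nu\in\Delta}\int_{\{\|\xi\|>a\}}\|\xi\|\,\nu(\mathrm d\xi)=0,$$
and we equip $\Delta$ with the topology of weak convergence. The example needed for the theorem of [13] is
$$\Delta_{p,K}=\Big\{\nu:\ \int\|\xi\|^p\,\nu(\mathrm d\xi)\le K\Big\},\qquad p>1,\ K>0,$$
for which the supremum is at most $Ka^{1-p}$. Working with uniform integrability in place of a moment bound is standard; cf. [4].

Let $E(x)$ be the set of pairs $(z,A)$ for which $z-Ax$ is a discontinuity point of $\Phi$. It is a Borel set, since the discontinuity points of any real function on $\mathbb R^s$ form an $F_\sigma$ set.

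**Proposition 3.1.** *Assume* (A1) *and* (A2), *and let $\Delta$ be uniformly integrable. Then $Q:\mathbb R^m\times\Delta\to\mathbb R$ is well defined and lower semicontinuous. It is continuous at every $(x,\mu)$ with $\mu(E(x))=0$.*

**Proof.** Members of $\Delta$ have finite first moments, so $Q$ is well defined and finite by Propositions 2.1 and 2.3.

Let $(x_n,\mu_n)\to(x,\mu)$ in $\mathbb R^m\times\Delta$. Take random vectors $\xi_n=(z_n,A_n)$ and $\xi=(z,A)$ as in Skorokhod's theorem, and put $b_n=z_n-A_nx_n$ and $b=z-Ax$. Then $b_n\to b$ almost surely, and
$$Q(x_n,\mu_n)=\mathbb E\,\Phi(b_n),\qquad Q(x,\mu)=\mathbb E\,\Phi(b).$$
Since $\{x_n\}$ is bounded, Proposition 2.3 shows that $\|b_n\|$ and $|\Phi(b_n)|$ are at most a fixed multiple of $1+\|\xi_n\|$. Both sequences are therefore uniformly integrable. In particular, $\mathbb E\,b_n\to\mathbb E\,b$.

The function $t\mapsto\Phi(t)-u^{\mathrm T}t$ is nonnegative and lower semicontinuous. By Fatou's lemma,
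$$\mathbb E\,[\Phi(b)-u^{\mathrm T}b]\le\liminf_n\mathbb E\,[\Phi(b_n)-u^{\mathrm T}b_n].$$
Cancelling the linear terms gives $Q(x,\mu)\le\liminf_nQ(x_n,\mu_n)$.

If $\mu(E(x))=0$, then $\Phi(b_n)\to\Phi(b)$ almost surely, and Vitali's theorem gives $Q(x_n,\mu_n)\to Q(x,\mu)$. □

**Corollary 3.2.** *In the setting of Proposition* 3.1, *let $\mu\in\Delta$ be such that $\mu_1^2(A,\cdot)$ has a Lebesgue density for $\mu_2$-almost every $A$. Then $\mu(E(x))=0$ for all $x\in\mathbb R^m$, and $Q$ is continuous at every point of $\mathbb R^m\times\{\mu\}$.*

**Proof.** Every translate of $H$ is a Lebesgue null set. By Proposition 2.2,
$$\mu(E(x))\le\mu\{(z,A):\ z-Ax\in H\}=\int\mu_1^2(A,Ax+H)\,\mu_2(\mathrm dA)=0 .$$
Now apply Proposition 3.1. □

**Remark 3.3.** With $\Delta=\Delta_{p,K}$, these statements contain the joint continuity results [13, Proposition 3.8 and Remark 3.9]. With $\Delta=\{\mu\}$, where $\mu$ has a finite first moment, they give [13, Propositions 3.1 and 3.2, Corollary 3.3].

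## 4. Stability

For $V\subset\mathbb R^m$, the local optimal value and the local solution set are
$$\varphi_V(\nu)=\inf\{f(x)+Q(x,\nu):\ x\in C\cap\operatorname{cl}V\},$$
$$\psi_V(\nu)=\{x\in C\cap\operatorname{cl}V:\ f(x)+Q(x,\nu)=\varphi_V(\nu)\}.$$
Following Robinson [11], we call $M$ a *complete local minimizing set* (CLM set) for $\mathrm P(\nu)$ with respect to an open set $V$ if $\emptyset\ne M=\psi_V(\nu)\subset V$.

**Proposition 4.1.** *Assume* (A1) *and* (A2). *Let $\Delta$ be uniformly integrable, let $\mu\in\Delta$, and let $M$ be a CLM set for $\mathrm P(\mu)$ with respect to a bounded open set $V$. If $\mu(E(x^*))=0$ for at least one $x^*\in M$, then the following hold.*

(i) *$\varphi_V:\Delta\to\mathbb R$ is continuous at $\mu$.*

(ii) *$\psi_V$ is Berge upper semicontinuous at $\mu$: each open set $G\supset\psi_V(\mu)$ contains $\psi_V(\nu)$ for all $\nu$ in some neighbourhood of $\mu$ in $\Delta$.*

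(iii) *For all $\nu$ in some neighbourhood of $\mu$ in $\Delta$, the set $\psi_V(\nu)$ is a CLM set for $\mathrm P(\nu)$ with respect to $V$.*

**Proof.** Put $F(x,\nu)=f(x)+Q(x,\nu)$. The set $X=C\cap\operatorname{cl}V$ is compact and contains $x^*$. By Proposition 3.1, $F$ is finite and lower semicontinuous. Hence $\varphi_V(\nu)$ is finite and $\psi_V(\nu)\ne\emptyset$ for every $\nu\in\Delta$.

Let $\mu_n\to\mu$ in $\Delta$, and choose any $x_n\in\psi_V(\mu_n)$. Each subsequence has a further subsequence along which $x_n$ converges to some $\bar x\in X$. We have $\varphi_V(\mu_n)=F(x_n,\mu_n)\le F(x^*,\mu_n)$, and $F$ is lower semicontinuous at $(\bar x,\mu)$ and continuous at $(x^*,\mu)$. So, along the latter subsequence,
$$\varphi_V(\mu)\le F(\bar x,\mu)\le\liminf_n\varphi_V(\mu_n)\le\limsup_n\varphi_V(\mu_n)\le F(x^*,\mu)=\varphi_V(\mu).$$
Equality holds throughout. This proves (i), and it shows that every cluster point of $\{x_n\}$ lies in $M$.

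If (ii) failed for some $G$, we could choose $\mu_n\to\mu$ and $x_n\in\psi_V(\mu_n)\setminus G$. A cluster point of $\{x_n\}$ would then lie both in $M$ and outside $G$, which is impossible.

Finally, (ii) with $G=V$ gives $\emptyset\ne\psi_V(\nu)\subset V$ for all $\nu$ near $\mu$. This is (iii). □

**Corollary 4.2** (Schultz [13, Proposition 4.1]). *Assume* (A1) *and* (A2), *and let $p>1$, $K>0$ and $\mu\in\Delta_{p,K}$. Suppose that $\mu_1^2(A,\cdot)$ has a Lebesgue density for $\mu_2$-almost every $A$, and that $\mathrm P(\mu)$ has a CLM set with respect to a bounded open set $V$. Then assertions* (i)–(iii) *hold with $\Delta=\Delta_{p,K}$.*

**Proof.** The set $\Delta_{p,K}$ is uniformly integrable, and $\mu(E(x))=0$ for every $x$ by Corollary 3.2. So Proposition 4.1 applies. □

## 5. Conclusions

For rational recourse matrices, under dual feasibility and complete recourse, the stability theorem of [13] follows from three elementary properties of the value function (Propositions 2.1–2.3) and textbook facts about weak convergence. Rationality is used only to make the sequence $Dk_n$ eventually constant in the proof of Proposition 2.1.

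The argument needs slightly less than the original hypotheses. Uniform integrability can replace the moment bound, and the conditional density can be replaced by the condition $\mu(E(x^*))=0$ at a single point of the CLM set.

The theorems of Blair and Jeroslow say more than we have proved; in particular, they do not require complete recourse. We have also not treated Lipschitz continuity of $Q(\cdot,\mu)$ [13, Proposition 3.6], which needs further assumptions on the densities and plays no part in the stability theorem.
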